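# Global Optimization by Discretized Diffusion: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Euler chain, with step $a\to0$ and temperature $\delta(a)\to0$, of a diffusion with a Gibbs equilibrium on a torus of any dimension. The driving noise is i.i.d. and centered, with identity covariance. The main result is a condition on the noise and on $\delta(a)$ that is necessary and sufficient for all invariant measures to concentrate on the global minima, for every torus size, smooth energy, and smooth positive definite diffusion matrix. Under this condition the concentration is exponential, and we identify the exponent. We derive sharp cooling thresholds for several classes of noise. For bounded noise the threshold is $\delta(a)/a\to\infty$, and Gaussian noise is the only noise that works with every schedule.**

***Index Terms*—Global optimization, invariant measures, large deviations, simulated annealing.**

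## I. Introduction

Annealing methods locate the global minima of an energy $H$ by running a dynamics whose equilibrium is a Gibbs measure at low temperature [1]–[3]. Poliannikov, Zhizhina, and Krim [4] proposed adapting the diffusion coefficient $\omega$ of such a dynamics to $H$. In $d$ dimensions their process reads

$$dX=-\Big[\omega\nabla H-\frac{\delta}{2}\operatorname{div}\omega\Big](X)\,dt+\sqrt{\delta}\,\omega^{1/2}(X)\,dB, \tag{1}$$

where $B$ is a Brownian motion. Its invariant density is proportional to $e^{-2H/\delta}$.

In practice one runs an Euler chain with step $a$, whose stationary distribution is in general not Gibbs. The main theorem of [4], which builds on Pflug [5], says that for $d=1$ this distribution still concentrates on the global minima as $a,\delta\to0$, provided that

$$\delta\ge C_0/|\ln a|. \tag{2}$$

The step is thus exponentially small in $1/\delta$. The case $d>1$ is left open there.

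Multidimensional results are now available in several settings. For injected Gaussian noise, [6]–[8] give nonasymptotic bounds, and [9] treats annealing with a state-dependent coefficient. The bounds in [6]–[8] involve mixing constants that can grow exponentially in $1/\delta$. Closest to the present paper is the work of Azizian, Iutzeler, Malick, and Mertikopoulos [10], which develops the theory of [11], [12]. It treats the scaling $\delta=a$ on $\mathbb R^d$, with state-dependent sub-Gaussian noise and finitely many critical components. It computes the exponential order of the stationary distribution, makes the Gaussian case explicit, and shows that the preferred state need not be a global minimum. Puhalskii [13] obtains stationary large deviations from pathwise ones when the set of equilibria is locally finite. Heavy-tailed noise is known to favor wide minima over deep ones [14], [15].

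Here we determine exactly which pairs of a finite-variance noise and a cooling schedule give concentration for every smooth problem on a torus. To our knowledge, no such characterization was available, even for $d=1$. We assume no relation between $a$ and $\delta$, no density or higher moments for the noise, and nothing about the critical set of $H$. The criterion shows that the logarithmic scale in (2) is the correct one for power-law tails of index greater than two. For Weibull tails and bounded noise, a power of $a$ suffices.

Several ideas in the proof are borrowed. Passing from exponential test functions to a Hamilton–Jacobi equation is the method of [16]. Identifying a subsequential rate function through a balance of fluxes follows the strategy of [13]. Lemma 3 is a smooth version of the Sard-type results in [17], [18]. Condition (9) below is the known criterion for moderate deviations of i.i.d. sums [19], [20].

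Section II states the criterion. Section III turns it into explicit conditions on the schedule, and Section IV works out three examples. Section V discusses the scope of the results. The main theorem is proved in the Appendix.

## II. Theoretical Results

Fix $d\ge1$. A *problem* consists of

- a torus $\mathsf X=\mathbb R^d/(2R\mathbb Z)^d$ with $R>0$;
- a function $H\in C^\infty(\mathsf X)$ with $\min H=0$;
- a $C^\infty$ field $\omega$ of symmetric positive definite matrices on $\mathsf X$.

Write $\sigma=\omega^{1/2}$ and $(\operatorname{div}\omega)_i=\sum_j\partial_j\omega_{ij}$. Let $W_n$ be independent copies of a vector $W\in\mathbb R^d$ with $\mathbb EW=0$ and $\mathbb EWW^{\top}=I$. The Euler chain for (1) is

$$X_{n+1}=X_n-a\Big[\omega\nabla H-\frac{\delta}{2}\operatorname{div}\omega\Big](X_n)+\sqrt{a\delta}\,\sigma(X_n)W_n . \tag{3}$$

We denote its transition operator by $\mathsf P_a$.

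*Proposition 1:* Chain (3) has at least one stationary distribution.

*Proof:* The operator $\mathsf P_a$ preserves continuous functions and $\mathsf X$ is compact, so the Krylov–Bogolyubov theorem applies. ■

A *schedule* is a function $\delta:A\to(0,1)$, where $A\subset(0,1)$ accumulates at zero and $\delta(a)\to0$ as $a\to0$. Unless stated otherwise, limits are taken as $a\to0$ in $A$, and $C$ denotes a constant independent of $a$.

Let $\mathsf U_\varepsilon(H)$ be the $\varepsilon$-neighborhood of $\{H=0\}$. We call the pair $(W,\delta)$ *consistent* if

$$\gamma^a(\mathsf U_\varepsilon(H))\to1 \tag{4}$$

for every problem, every choice of stationary distributions $\gamma^a$, and every $\varepsilon>0$.

The criterion involves the noise increment and its projection onto the unit ball:

$$\xi=\sqrt{a\delta}\,W,\qquad \bar\xi=\frac{\xi}{\max(1,|\xi|)},\qquad \Lambda_a(\theta)=\ln\mathbb Ee^{\theta\cdot\bar\xi}. \tag{5}$$

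*Theorem 1:* The pair $(W,\delta)$ is consistent if and only if there is $\lambda=\lambda(a)\to\infty$ such that

$$Q_a(p):=\frac{\Lambda_a(\lambda p)}{a\lambda}\to\frac{|p|^2}{2}\qquad\text{for all }p\in\mathbb R^d. \tag{6}$$

If (6) holds, then for every problem, every choice of $\gamma^a$, and every nonempty open $G\subset\mathsf X$,

$$\frac1\lambda\ln\gamma^a(G)\to-2\inf_GH. \tag{7}$$

If $d=1$ and no such $\lambda$ exists, then (4) already fails for a problem with $\omega\equiv1$.

*Proof:* Both directions are proved in the Appendix. ■

The quantity $1/\lambda$ is the effective temperature of the chain. It can differ from $\delta$, as Example 3 shows.

Finite convex functions on $\mathbb R^d$ that have finite limits on a dense set converge locally uniformly [21, Th. 10.8]. In particular, the convergence in (6) is locally uniform, and $\lambda$ may be replaced by any asymptotically equivalent function.

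## III. Cooling Schedule and Noise Distribution

The explicit form of (6) depends on the ratio

$$r=\sqrt{a/\delta}.$$

*Proposition 2:* If (6) holds and either $r$ or $a\lambda$ is bounded, then $\lambda\delta\to1$.

*Proof:* Suppose $r\le r_0$. Put $s=\lambda\sqrt{a\delta}$, so that $a\lambda=rs$. Choose $w>0$ with $\mathbb P(W\cdot e_1>w)>0$. For fixed $t>0$ and small $a$,

$$tsw-C\le\Lambda_a(t\lambda e_1)=rs\,(t^2/2+o(1)).$$

Taking $t=w/r_0$ shows that $s$ is bounded. So $a\lambda$ is bounded in either case.

Pass to a subsequence with $a\lambda\to b$. Then

$$G_a(t):=\frac{\mathbb E\cosh(t\lambda\bar\xi_1)-1}{a\lambda}\to\frac{e^{bt^2/2}-1}{b},$$

where the limit means $t^2/2$ if $b=0$. By dominated convergence, $\mu_a:=\lambda\mathbb E\bar\xi_1^2/a=\lambda\delta(1+o(1))$. The power series of $\cosh$ gives

$$0\le G_a(t)-\mu_at^2/2\le t^4G_a(1),\qquad 0<t\le1.$$

Dividing by $t^2$ and letting first $a\to0$ and then $t\to0$ yields $\mu_a\to1$. ■

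*Theorem 2:*

1) Let $r\to0$. The pair is consistent if and only if

$$\sup_{1\le u\le1/\delta}r^{-2}e^{Mu}\,\mathbb P(r|W|>u)\to0\qquad\text{for all }M>0, \tag{8}$$

and then (6) holds with $\lambda=1/\delta$. If in addition $A=(0,a_0)$, $\delta$ is continuous, and $\delta(a)/a$ is nonincreasing, then (8) is equivalent to

$$\delta\,\ln\Big[a^{-1}\,\mathbb P\big(|W|>1/\sqrt{a\delta}\,\big)\Big]\to-\infty. \tag{9}$$

2) Let $r\to r_0\in(0,\infty)$. If the pair is consistent, then $W$ is Gaussian.

3) Let $r\to\infty$. If the pair is consistent, then $W$ is unbounded and

$$\frac{\ln\mathbb P(|W|>Kr)}{\ln\mathbb P(|W|>r)}\to K^2\qquad\text{for all }K>0. \tag{10}$$

If $\ln\mathbb Ee^{\theta\cdot W}\sim\kappa|\theta|^2/2$ as $|\theta|\to\infty$ for some $\kappa>0$, then (6) holds with $\lambda=1/(\kappa\delta)$.

4) If $W$ is Gaussian, then (6) holds with $\lambda=1/\delta$ for every schedule.

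*Proof:* Let $Z=\bar\xi/\delta$. This is the projection of $rW$ onto the ball of radius $1/\delta$.

1) By Theorem 1 and Proposition 2, consistency is equivalent to

$$\mathbb Ee^{p\cdot Z}=1+r^2\big(|p|^2/2+o(1)\big)\qquad\text{for all }p. \tag{11}$$

Assume (11) and fix $t>0$. For small $a$, each coordinate satisfies $\mathbb E[\cosh(tZ_i)-1]\le r^2t^2$. Hence

$$\mathbb P(r|W|>u)\le\frac{d\,r^2t^2}{\cosh(tu/\sqrt d)-1},\qquad1\le u\le1/\delta.$$

Letting $a\to0$ and then $t\to\infty$ gives (8).

Conversely, assume (8) and let $E=\{r|W|>1\}$. Using $M=|p|+1$, we get

$$\mathbb E[e^{p\cdot Z};E]\le\sum_{1\le j\le1/\delta}e^{|p|(j+1)}\,\mathbb P(r|W|>j)=o(r^2).$$

Both $\mathbb P(E)$ and $\mathbb E[r|W|;E]$ are at most $r^2\mathbb E[|W|^2;E]=o(r^2)$. On $E^c$ we have $Z=rW$, and dominated convergence gives

$$\mathbb E[e^{rp\cdot W}-1-rp\cdot W;E^c]=r^2\big(|p|^2/2+o(1)\big).$$

Since $\mathbb EW=0$, this proves (11).

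Taking $u=1/\delta$ in (8) gives (9). For the converse under the additional hypotheses, fix $K>M+1$. By (9), there is $a_1\in A$ such that

$$\mathbb P\big(|W|>1/\sqrt{a'\delta'}\big)\le a'e^{-K/\delta'}\qquad\text{for }a'\le a_1,\quad\delta'=\delta(a').$$

For small $a$ and $1\le u\le1/\delta$, the number $r^2/u^2$ lies between $a\delta$ and $a_1\delta(a_1)$. Choose $a'\in[a,a_1]$ with $a'\delta'=r^2/u^2$. Monotonicity gives

$$(\delta')^2=\frac{\delta'}{a'}\,\frac{r^2}{u^2}\le\frac1{u^2}.$$

Also $a'\le r^2/\delta'\le r^2e^{1/\delta'}$. Thus $r^{-2}\mathbb P(r|W|>u)\le e^{-(K-1)u}$, and the supremum in (8) is at most $e^{M+1-K}$. Since $K$ is arbitrary, (8) follows.

2) Proposition 2 allows $\lambda=1/\delta$, so $\mathbb Ee^{p\cdot Z}\to e^{r_0^2|p|^2/2}$. The same limit at $2p$ gives uniform integrability. Since $Z\to r_0W$ almost surely, $W$ has the Gaussian moment generating function.

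3) Assume (6). If $a\lambda$ were bounded along a sequence, Proposition 2 would make $r^2=a\lambda/(\lambda\delta)$ bounded along it. Hence $a\lambda\to\infty$. By the Gärtner–Ellis theorem [22, Th. 2.3.6], (6) then implies that $\bar\xi/a$ satisfies the large deviation principle with speed $a\lambda$ and rate $|y|^2/2$. When $Ka<1$, the events $|\bar\xi|>Ka$ and $|W|>Kr$ coincide. Therefore $\ln\mathbb P(|W|>Kr)\sim-a\lambda K^2/2$, which proves the first assertion.

For the second, Chernoff's bound gives $\mathbb Ee^{c|W|^2}<\infty$ for some $c>0$. With $\lambda=1/(\kappa\delta)$,

$$\big|\mathbb Ee^{\lambda p\cdot\bar\xi}-\mathbb Ee^{\lambda p\cdot\xi}\big|\le\mathbb E\big[|\xi|^2e^{\lambda|p||\xi|^2}\big]=O(a\delta). \tag{12}$$

Since $\mathbb Ee^{\lambda p\cdot\xi}\ge1$, the logarithms also differ by $O(a\delta)=o(a\lambda)$. Finally, $\lambda\xi=rW/\kappa$, so $\ln\mathbb Ee^{\lambda p\cdot\xi}\sim a\lambda|p|^2/2$ for $p\ne0$.

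4) With $\lambda=1/\delta$ we have $\ln\mathbb Ee^{\lambda p\cdot\xi}=a\lambda|p|^2/2$ exactly, and (12) holds for every schedule. ■

For a single problem, the criterion yields a statement of the same form as (2). Set

$$\delta_*(a)=\begin{cases}1/|\ln a|,&\text{if }\mathbb E|W|^k<\infty\text{ for some }k>2,\\ a^{\alpha/(2-\alpha)},&\text{if }\mathbb Ee^{c|W|^\alpha}<\infty\text{ with }c>0,\ 0<\alpha\le1,\\ 0,&\text{if }W\text{ is Gaussian},\end{cases} \tag{13}$$

where any applicable line may be used.

*Corollary 1:* In each case of (13), a schedule with $\delta_*(a)/\delta(a)\to0$ satisfies (6) with $\lambda=1/\delta$. Moreover, for each problem and each $\varepsilon>0$ there is $C_0$ such that every stationary distribution $\gamma$ of (3) satisfies

$$\gamma(\{H>\varepsilon\})\le e^{-\varepsilon/\delta}\qquad\text{whenever }0<a,\delta\le1/C_0\text{ and }\delta\ge C_0\delta_*(a). \tag{14}$$

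*Proof:* In the first case, $r^2\le a|\ln a|$ for small $a$, and $e^{M/\delta}=a^{-o(1)}$. Markov's inequality bounds the supremum in (8) by $Cr^{k-2}e^{M/\delta}\to0$.

In the second case, $r\to0$ and $\mathbb P(r|W|>u)\le Ce^{-c(u/r)^\alpha}$. For $1\le u\le1/\delta$,

$$\frac{u}{(u/r)^\alpha}\le(\delta_*/\delta)^{1-\alpha/2}\to0.$$

So the supremum is eventually at most $Cr^{-2}e^{-cr^{-\alpha}/2}\to0$. The third case is part 4 of Theorem 2.

If (14) failed for $C_0=2,3,\dots$, a subsequence of the offending pairs $(a,\delta)$ would form a schedule with $\delta_*/\delta\to0$. This contradicts (7) with $G=\{H>\varepsilon\}$. ■

The proof in [4] uses $\omega>0$, third moments, and a constant $C_0$ that depends on the problem. In that form, its theorem is contained in the first case of Corollary 1 with $d=1$.

## IV. Examples

Consistency passes to subsequences. Therefore, if $W$ is non-Gaussian and is either bounded or violates (10) along every sequence $r\to\infty$, Theorem 2 shows that consistency forces $r\to0$. Taking $u=1/\delta$ in (8) then gives the necessary conditions

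$$\delta/a\to\infty,\qquad \delta\,\ln\mathbb P\big(|W|>1/\sqrt{a\delta}\,\big)\to-\infty. \tag{15}$$

### A. Example 1

Let $\ln\mathbb P(|W|>t)\sim-k\ln t$ as $t\to\infty$, with $k>2$. The ratio in (10) tends to 1, so (15) applies. Together with Corollary 1, it gives

$$(W,\delta)\text{ is consistent}\iff\delta\,|\ln a|\to\infty.$$

For such noise, no single $C_0$ in (2) serves all problems.

With only two moments, (2) can fail for a fixed problem whatever the value of $C_0$. Take $d=1$, $\mathbb P(|W|>t)\asymp(t\ln t)^{-2}$, and $\delta=|\ln a|^{-1/2}$. This schedule eventually satisfies (2) for every $C_0$. At $u=1/\delta$, however, the expression in (8) has order $\delta^6e^{M/\delta}\to\infty$, so the pair is not consistent.

### B. Example 2

Let $W$ be bounded, or let $-\ln\mathbb P(|W|>t)\asymp t^\alpha$ with $\alpha>0$, $\alpha\ne2$. In the latter case the ratio in (10) eventually lies between fixed multiples of $K^\alpha$, so (10) fails for large $K$. By (15) and Corollary 1,

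$$(W,\delta)\text{ is consistent}\iff\begin{cases}\delta/a^{\alpha/(2-\alpha)}\to\infty,&\alpha<1,\\ \delta/a\to\infty,&\alpha\ge1\text{ or }W\text{ bounded}.\end{cases}$$

For random signs, any step $a=o(\delta)$ is therefore allowed, and this range is exact.

### C. Example 3

Consistency need not be monotone in the temperature. Let $d=1$ and $W=(N+S)/\sqrt2$, where $N$ is standard normal and $S$ is an independent symmetric sign. Then

$$\ln\mathbb Ee^{\theta W}=\theta^2/4+\ln\cosh(\theta/\sqrt2).$$

Take $\delta=a^\beta$ with $\beta>0$. For $\beta<1$, Corollary 1 gives consistency with $\lambda=1/\delta$. For $\beta=1$, part 2 of Theorem 2 rules it out. For $\beta>1$, part 3 restores it, with $\lambda=2/\delta$.

## V. Conclusion

A discretized diffusion selects the global minima of every smooth problem on a torus exactly when the rescaled cumulant function of its truncated noise is asymptotically $|p|^2/2$. This replaces the one-dimensional sufficient condition (2) by a criterion valid in every dimension, and it determines the exponential order of the stationary distribution.

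The necessity statement concerns the class of all problems, so an inconsistent pair may still succeed on a particular one. The constant in (14) is not explicit. We do not estimate the time needed to reach stationarity.

## Appendix: Proof of Theorem 1

Two elementary facts are used throughout. Stationarity gives

$$\int(\mathsf P_af-f)\,d\gamma^a=0 \tag{16}$$

for bounded measurable $f$. Also, $ue^{-u}\le1-e^{-u}\le e^u-1\le ue^u$ for $u\ge0$. Hence, for fixed $c>0$ and any $\lambda\to\infty$,

$$1-e^{-ca\lambda}=ae^{o(\lambda)},\qquad e^{ca\lambda}-1=ae^{o(\lambda)}. \tag{17}$$

### A. Sufficiency

Assume (6), fix a problem, and put

$$h(x,p)=\tfrac12\,p\cdot\omega(x)p-p\cdot\omega(x)\nabla H(x).$$

*Lemma 1:* For all $\varepsilon,M>0$ and all sufficiently small $a$,

$$\mathbb P(|\xi|>\varepsilon)\le ae^{-M\lambda}. \tag{18}$$

For every $\phi\in C^2(\mathsf X)$, uniformly in $x$,

$$\mathsf P_ae^{\lambda\phi}(x)=e^{\lambda\phi(x)}\exp\big(a\lambda[h(x,\nabla\phi(x))+o(1)]\big). \tag{19}$$

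*Proof:* Let $Y$ be a coordinate of $\bar\xi$. For fixed $t>0$ and small $a$, (6) gives $\mathbb E\cosh(t\lambda Y)\le e^{a\lambda t^2}$. Thus

$$\mathbb P(|Y|>\varepsilon)\le\frac{e^{a\lambda t^2}-1}{\cosh(t\lambda\varepsilon)-1}=ae^{-t\varepsilon\lambda+o(\lambda)}.$$

Since $t$ and $\varepsilon$ are arbitrary, a union bound over coordinates proves (18).

Fix $K,t>0$. The inequality $\ln\cosh u\ge\min(u^2,|u|)/3$ shows that $e^{K\lambda y^2}\le\cosh(t\lambda y)$ when $|y|\le t/(3K)$ and $\lambda\ge3K/t^2$. Using $|Y|\le1$ and (18), we obtain $\mathbb Ee^{K\lambda Y^2}\le e^{a\lambda t^2}+a$ for small $a$. As $t$ can be arbitrarily small, $\ln\mathbb Ee^{K\lambda Y^2}=o(a\lambda)$. By convexity, $e^{K\lambda|\bar\xi|^2}\le d^{-1}\sum_ie^{dK\lambda\bar\xi_i^2}$, so

$$\ln\mathbb Ee^{K\lambda|\bar\xi|^2}=o(a\lambda)\qquad\text{for all }K>0. \tag{20}$$

Start the chain at $x$ and put $p=\sigma(x)\nabla\phi(x)$. Then

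$$\phi(X_1)-\phi(x)=-a\,(\nabla\phi\cdot\omega\nabla H)(x)+p\cdot\bar\xi+\rho,\qquad|\rho|\le C(|\bar\xi|^2+a^2+a\delta).$$

For $|\xi|\le1$ this is Taylor's formula. For $|\xi|>1$ it holds because $|\bar\xi|=1$ and all terms are bounded. For fixed $s>1$, Hölder's inequality and (20) give

$$s\,\Lambda_a(\lambda p/s)-o(a\lambda)\le\ln\mathbb Ee^{\lambda(p\cdot\bar\xi+\rho)}\le s^{-1}\Lambda_a(s\lambda p)+o(a\lambda),$$

uniformly in $x$. Applying (6) locally uniformly and letting $s\downarrow1$ proves (19). ■

Since $\mathsf X$ is compact, every sequence $a\to0$ has a subsequence along which $\gamma^a$ satisfies a large deviation principle with speed $\lambda$ [22, Sec. 4.1]. Its rate $V:\mathsf X\to[0,\infty]$ is lower semicontinuous, with $\min V=0$. By Varadhan's lemma [22, Sec. 4.3], for continuous $\phi$, open $G$, and closed $F$,

$$\begin{aligned}\liminf\frac1\lambda\ln\int_Ge^{\lambda\phi}d\gamma^a&\ge\sup_G(\phi-V),\\ \limsup\frac1\lambda\ln\int_Fe^{\lambda\phi}d\gamma^a&\le\sup_F(\phi-V).\end{aligned} \tag{21}$$

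It suffices to show that $V=2H$ for every such subsequence. Then (21) with $\phi=0$ and the continuity of $H$ give (7) and (4).

*Lemma 2:* Suppose that $V(z)<\infty$, that $\phi$ is $C^1$ near $z$, and that $V-\phi$ has a local minimum at $z$. Then $h(z,\nabla\phi(z))=0$.

*Proof:* First let $\phi\in C^\infty(\mathsf X)$, and let $z$ be the unique global minimizer of $V-\phi$. If $h(z,\nabla\phi(z))\ne0$, then $h(x,\nabla\phi(x))$ has constant sign and modulus at least $2c>0$ on a small open ball $G$ about $z$. By (16) and (19),

$$(1-e^{-ca\lambda})\int_Ge^{\lambda\phi}d\gamma^a\le(e^{Ca\lambda}-1)\int_{G^c}e^{\lambda\phi}d\gamma^a.$$

Now (17) and (21) give $\phi(z)-V(z)\le\max_{G^c}(\phi-V)$, contradicting uniqueness.

In general, subtract $|x-z|^2$ from $\phi$, so that the minimum is strict on a small closed ball $B$ about $z$. Choose $\phi_j\in C^\infty(\mathsf X)$ converging to $\phi$ in $C^1(B)$. Minimizers $z_j$ of $V-\phi_j$ on $B$ converge to $z$, and so are eventually interior. Subtract from $\phi_j$ a large multiple of a smooth nonnegative function that vanishes only at $z_j$. This makes $z_j$ the unique global minimizer without changing $\nabla\phi_j(z_j)$. Hence $h(z_j,\nabla\phi_j(z_j))=0$, and we let $j\to\infty$. ■

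We next show that $V$ is Lipschitz. There is $K_0>0$ such that $h(x,p)=0$ implies $|p|\le K_0$. Extend $V$ periodically, fix $y\in\mathbb R^d$, and let $x_\varepsilon$ minimize

$$V(x)+2K_0\sqrt{|x-y|^2+\varepsilon^2}.$$

By Lemma 2, the gradient of the second term at $x_\varepsilon$ has norm at most $K_0$. This forces $|x_\varepsilon-y|\le\varepsilon$. Lower semicontinuity then gives $V(y)\le V(x)+2K_0|x-y|$ for all $x$. So $V$ is finite and Lipschitz.

By Rademacher's theorem, $V$ is differentiable almost everywhere. At each point of differentiability it can be touched from below by a $C^1$ function [23, Sec. 10.1]. Hence $h(x,\nabla V)=0$ almost everywhere. For

$$U=V-2H$$

this equation reads $\nabla U\cdot\omega\nabla U+2\nabla U\cdot\omega\nabla H=0$. Consequently,

$$\nabla U\cdot\omega\nabla H\le0,\qquad|\nabla U|\le C|\nabla H|\qquad\text{almost everywhere.} \tag{22}$$

*Lemma 3:* Let $\mathsf C=\{\nabla H=0\}$. Then $U(\mathsf C)$ has Lebesgue measure zero.

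*Proof:* Mollifying $U$ and using (22), we see that the increment of $U$ along any $C^1$ curve is at most $C\int|\nabla H|\,ds$ in modulus. We prove by induction on $k$ that $U(\mathsf C\cap S)$ is null for every smooth $k$-dimensional submanifold $S$. For $k=0$ the set is countable.

For $k\ge1$, cover $S$ by countably many images of closed cubes under smooth charts. For one such chart $\chi$, put $g=|\nabla H\circ\chi|^2$. A zero of $g$ at which some derivative of $g$ is nonzero lies on one of the countably many hypersurfaces

$$\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}.$$

The induction hypothesis covers these zeros.

At any other zero $x$, Taylor's formula gives $g(y)\le C|x-y|^{2k}$, uniformly on the cube. Hence $|U(\chi(y))-U(\chi(x))|\le C|x-y|^{k+1}$. Divide the cube into $n^k$ equal cubes. The image of these zeros under $U\circ\chi$ is covered by at most $n^k$ intervals of length $O(n^{-k-1})$, so it is null. Taking $S=\mathsf X$ finishes the proof. ■

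Suppose that $U$ is not constant. Then $U(\mathsf X)$ is a nondegenerate interval, while $U(\mathsf C)$ is compact and null. Choose

$$J=[c,c+6\eta]\subset U(\mathsf X)\setminus U(\mathsf C),\qquad\eta>0,$$

and define $m(s)=\min\{V(x):U(x)=s\}$ for $s\in J$. We derive two incompatible properties of $m$.

*Step 1: $m$ is nondecreasing on $[c,c+6\eta)$.* Put $b=c+6\eta$, and suppose that $c\le s<t<b$ and $m(s)>m(t)$. Choose $\theta>0$ with $m(t)+\theta/(b-t)<m(s)$. The function

$$V+\frac{\theta}{b-U}=\Phi(V,H),\qquad\Phi(v,y)=v+\frac{\theta}{b-v+2y},$$

attains its minimum over $\{s\le U<b\}$ at a point $z$ with $s<U(z)<b$. Thus $z$ is a local minimizer in $\mathsf X$.

At $(V(z),H(z))$ we have $\partial_v\Phi=1+k$ and $\partial_y\Phi=-2k$, where $k=\theta/(b-U(z))^2>0$. The implicit function theorem gives a smooth $\psi$ such that $V\ge\psi(H)$ near $z$, with equality at $z$, and

$$\psi'(H(z))=\frac{2k}{1+k}\in(0,2).$$

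Lemma 2 yields $\psi'(\psi'-2)\,\nabla H\cdot\omega\nabla H=0$ at $z$. This is impossible because $z\notin\mathsf C$.

*Step 2: $m$ decreases somewhere.* Let $U_\tau$ be a mollification of $U$ at scale $\tau$. Since $\nabla U$ is bounded and $\omega\nabla H$ is uniformly continuous, (22) gives $\nabla U_\tau\cdot\omega\nabla H\le o(1)$ uniformly as $\tau\to0$. Take first $\mu>0$ and then $\tau$ small, and set $w=(U_\tau-\mu H-c)/\eta$. Then

$$\Big|w-\frac{U-c}{\eta}\Big|<\frac14,\qquad\nabla w\cdot\omega\nabla H<0\ \text{ on }U^{-1}(J)\supset\{1\le w\le5\}.$$

For a small $\kappa>0$, it follows that $h(x,-\kappa\nabla w)<0$ on the compact set $\{1\le w\le3\}$.

Let $g$ be smooth and nonincreasing, with $g(s)=\kappa(1-s)$ for $s\le3$ and $g$ constant on $[4,\infty)$. Put $f=\min(1,e^{\lambda g(w)})$. For small $a$ we have the following bounds.

- On $\{w\le1\}$, $\mathsf P_af-f\le0$, because $f=1$ there.
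- On $\{1<w\le3\}$, (19) gives $\mathsf P_af-f\le-(1-e^{-c'a\lambda})f$ for some $c'>0$. On the subset $\{1<w<2\}$ this is at most $-ae^{-\kappa\lambda+o(\lambda)}$.
- On $\{3<w\le5\}$, (19) gives $\mathsf P_af-f\le(e^{Ca\lambda}-1)e^{-2\kappa\lambda}=ae^{-2\kappa\lambda+o(\lambda)}$.
- On $\{w>5\}$, the value of $f$ changes only if the chain jumps to $\{w<4\}$. By (18), $\mathsf P_af-f\le ae^{-M\lambda}$ for any fixed $M$.

Substituting into (16) and dividing by $a$ gives

$$e^{-\kappa\lambda+o(\lambda)}\gamma^a(1<w<2)\le e^{-2\kappa\lambda+o(\lambda)}\gamma^a(3\le w\le5)+e^{-M\lambda}.$$

Since $M$ is arbitrary, (21) implies

$$\inf_{1<w<2}V\ge\kappa+\min_{3\le w\le5}V.$$

The set on the left contains $\{U=c+3\eta/2\}$. The set on the right lies in $\{c+2\eta<U<c+6\eta\}$. Hence $m(c+3\eta/2)\ge\kappa+m(t)$ for some $t\in(c+2\eta,c+6\eta)$, which contradicts Step 1.

So $U$ is constant. Since $\min V=\min H=0$, we conclude that $V=2H$.

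### B. Necessity

Assume that $(W,\delta)$ is consistent. We test it on problems that depend only on the first coordinate, now denoted by $x$. An additive constant in $H$ does not affect the chain, so we ignore the normalization $\min H=0$.

Let $v(x)$ be a smooth periodic unit vector field with $v_1>0$, and set

$$\sigma=\frac{vv^\top}{v_1}+I-e_1e_1^\top,\qquad\omega=\sigma^2.$$

Then $\sigma$ is symmetric positive definite, $\sigma e_1=v$, and $\omega_{11}=1$. The first coordinate of (3) therefore moves by

$$x\mapsto x-aH'(x)+v(x)\cdot\xi.$$

For $\omega=I$, the same description applies to any coordinate $x_i$, with $v=e_i$. If $d=1$, all these problems have $\omega\equiv1$. Thus the argument below also proves the last assertion of the theorem.

Lift $x$ to $\mathbb R$, and put $\bar x=x-aH'(x)+v(x)\cdot\bar\xi$ and $\pi_a=\mathbb P(|\xi|>1)$. For any $\lambda>0$ and $t\in\mathbb R$,

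$$\mathbb Ee^{\lambda t\bar x}=e^{\lambda tx}\exp\big(a\lambda[Q_a(tv(x))-tH'(x)]\big). \tag{23}$$

The true step equals $\bar x$ except with probability $\pi_a$, and $|\bar x-x|\le2$ for small $a$. So if $f$ is periodic with $0\le f\le1$, and $g\le f$ on $[x-2,x+2]$ with $g(x)=f(x)$, then

$$\mathsf P_af(x)-f(x)\ge\mathbb Eg(\bar x)-g(x)-\pi_a. \tag{24}$$

Where $f=0$, we simply have $\mathsf P_af-f\ge0$.

*Step 1: Choice of $\lambda$.* Suppose that $\operatorname{ess\,sup}|\bar\xi|\le a/2$ along a sequence. Then $|\xi|\le a/2$ almost surely. Take $\omega=I$ and a periodic $H$ with $H'=-1$ on $[0,1]$, $H'=1$ on $[2,3]$, and no global minimum in $[0,3]$. For small $a$ in this sequence, the chain cannot leave $\{0\le x\le3\}$. As in Proposition 1, this set carries a stationary distribution, contradicting (4). Hence $\operatorname{ess\,sup}|\bar\xi|>a/2$ for all small $a$.

The function

$$\Psi_a(t)=\max_{|p|=1}\Lambda_a(tp)/t,\qquad t>0,$$

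is continuous and nondecreasing, and tends to $\operatorname{ess\,sup}|\bar\xi|$ as $t\to\infty$. Since $\mathbb E\xi=0$, we have $|\mathbb E\bar\xi|\le\mathbb E|\xi|^2=da\delta$. For fixed $t$, this gives $\Psi_a(t)=O(a\delta)=o(a)$. So for small $a$ there is $\lambda$ with $\Psi_a(\lambda)=a/2$, and $\lambda\to\infty$. With this choice,

$$\max_{|p|=1}Q_a(p)=\tfrac12,\qquad Q_a(p)\ge-d\delta|p|\quad\text{for all }p. \tag{25}$$

The second bound is Jensen's inequality.

*Step 2: For every $M>0$, $\pi_a\le ae^{-M\lambda}$ for small $a$.* Suppose the opposite inequality holds along a sequence. Passing to a subsequence, fix $i$ with $\mathbb P(|\xi_i|>1/\sqrt d)\ge\pi_a/d$.

We first choose a period with which these jumps do not resonate. Let $\nu_0=1/(6M+8)$. In an interval of length $l$, the points within $3\rho<1/2$ of $\mathbb Z$ have measure at most $6\rho(l+2)$. Hence there is $\rho\in(0,1/6)$ such that, for each $|y|>1/\sqrt d$, at least half of the $\nu\in[\nu_0,2\nu_0]$ satisfy $\operatorname{dist}(\nu y,\mathbb Z)>3\rho$.

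Apply Fubini's theorem and the reverse Fatou lemma to the conditional probabilities of this event with $y=\xi_i$, given $|\xi_i|>1/\sqrt d$. We obtain a fixed $T=1/\nu\ge3M+4$ and a further subsequence on which

$$\mathbb P\big(\operatorname{dist}(\xi_i,T\mathbb Z)>3\rho\big)\ge\frac{\pi_a}{3d}. \tag{26}$$

Take $\omega=I$, $x=x_i$, $2R=T$, and $\ell=T-\rho$, so that $\ell/3>M+1$. Choose a smooth $T$-periodic $H$ with $H'=-1$ on $[0,\ell/3]$ and $H'=1$ on $[2\ell/3,\ell]$, whose global minima all lie in $(-\rho,0)+T\mathbb Z$. Let

$$g(x)=1-e^{-\lambda x}-e^{\lambda(x-\ell)},$$

and let $f$ be the periodic extension of $\max(0,g)$ from $[-\rho,\ell]$. Since $g<0$ outside $(0,\ell)$, we have $g\le f$ on $\mathbb R$.

By (23) and (25), the first exponential in $g$ does not increase in mean on $[0,\ell/3]$, and the second does not increase in mean on $[2\ell/3,\ell]$. On the remaining part of $[0,\ell]$, each is at most $e^{-\lambda\ell/3}$. By (17), its mean increase there is at most $ae^{-\lambda\ell/3+o(\lambda)}=o(\pi_a)$. Thus (24) gives $\mathsf P_af-f\ge-2\pi_a$ everywhere.

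If $x\in[-\rho,0]$, then $f(x)=0$. For small $a$, the event in (26) takes the chain to distance at least $\rho$ from $[-\rho,0]+T\mathbb Z$, where $f\ge1/2$. So $\mathsf P_af-f\ge\pi_a/(6d)$ on $[-\rho,0]$. By (16),

$$\gamma^a(x\in[-\rho,0])\le\frac{12d}{12d+1},$$

which contradicts (4).

*Step 3: The limit of $Q_a$ is quadratic.* From any sequence $a\to0$, extract a subsequence on which $Q_a(p)\to Q(p)\in[0,\infty]$ for all $p\in\mathbb Q^d$. We claim that

$$\frac{Q(p)}{|p|^2}=\frac{Q(q)}{|q|^2}\qquad\text{for }p,q\in\mathbb Q^d\text{ with }p_1q_1<0. \tag{27}$$

Otherwise, after exchanging $p$ and $q$ if necessary, there are $0<\alpha<\beta$ with

$$Q(p)<\alpha|p|^2,\qquad Q(q)>\beta|q|^2. \tag{28}$$

Reflecting the torus through the origin shows that $(-W,\delta)$ is also consistent. This replacement changes $Q(p)$ to $Q(-p)$ and preserves $\lambda$ and $\pi_a$. We may therefore assume $p_1<0<q_1$.

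We construct two wells such that the deeper one is easier to leave. Put $s=|q|$ and $t=|p|$, and fix $\theta\in(1,\beta/\alpha)$. For a large constant $N$, set

$$x_0=-N/s-5,\qquad\ell=\theta N/t,\qquad\ell'=\ell+1+\theta N.$$

Take $H$ smooth on $[x_0,\ell']$, with

$$H'=\begin{cases}-1&\text{on }[x_0,x_0+2],\\ \beta s&\text{on }[x_0+3,-2],\\ -\alpha t&\text{on }[-1,\ell],\\ 1&\text{on }[\ell+1,\ell'],\end{cases}$$

and with $H'$ monotone on each of the three gaps. The two local minima lie below $H(0)$ by $\beta N+O(1)$ and $\alpha\theta N+O(1)$, where the errors are bounded independently of $N$. Fix $N$ so large that the left well is strictly deeper, $\ell>3$, and

$$(\theta-1)N>8s. \tag{29}$$

Extend $H$ smoothly with period $2R=\ell'-x_0+1$, keeping all global minima in $[x_0+2,x_0+3]$ modulo the period. Choose $v$ with the same period, equal to $q/s$ on $[x_0,-1]$ and to $-p/t$ on $[0,\ell']$. Define

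$$g_1(x)=\tfrac12\big(e^{\lambda s(x-3)}-e^{\lambda s(x_0-3)}\big),\qquad g_2(x)=1-e^{-\lambda tx}-e^{\lambda(x-\ell')}.$$

On the period $[x_0,\ell'+1)$, let $f=\max(g_1,g_2)$ for $x\le3$ and $f=\max(0,g_2)$ for $x>3$. Extend $f$ periodically. Then $0\le f\le1$, $f\ge g_1$ on $(-\infty,3]$, and $f\ge g_2$ on $\mathbb R$. For small $a$ we have $g_2>1/2>g_1$ on $[1,3]$. So a point of the period with $f(x)>0$ falls into one of two cases.

*Case 1: $f(x)=g_1(x)$ and $x\in[x_0,1]$.* The quantity $Q_a(sv(x))-sH'(x)$ is at least $Q_a(q)-\beta s^2$ for $x\le-1$. By (25), it is at least $\alpha st-d\delta s$ for $|x|\le1$. In view of (28), it is bounded below by a positive constant for small $a$. Since $s(x_0-3)=-N-8s$, (23) and (17) give

$$\mathbb Eg_1(\bar x)-g_1(x)\ge ae^{-(N+8s)\lambda+o(\lambda)}.$$

*Case 2: $f(x)=g_2(x)$ and $x\in(0,\ell')$.* Here $-tv(x)=p$. By (23) and (28), $e^{-\lambda tx}$ does not increase in mean for $x\le\ell$. By (23) and (25), $e^{\lambda(x-\ell')}$ does not increase in mean for $x\ge\ell+1$. Elsewhere in $(0,\ell')$, each exponential is at most $e^{-\theta N\lambda}$, and its mean grows by a factor of at most $e^{Ca\lambda}$. Hence

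$$\mathbb Eg_2(\bar x)-g_2(x)\ge-ae^{-\theta N\lambda+o(\lambda)}.$$

Case 1 applies on all of $[x_0,0]$. Combining both cases with (24) and Step 2, we get

$$\mathsf P_af-f\ge ae^{-(N+8s)\lambda+o(\lambda)}\,\mathbf 1_{[x_0,0]}-ae^{-\theta N\lambda+o(\lambda)}$$

on the whole period. By (16) and (29), $\gamma^a(x\in[x_0,0])\to0$. This set contains a neighborhood of all global minima, which contradicts (4). So (27) holds.

It follows that $Q(p)=c|p|^2$ for all rational $p$ with $p_1\ne0$, with a common constant $c$. This constant is finite, because (25) and convexity give $Q_a\le1/2$ on the unit ball. The convex functions $Q_a$ therefore converge locally uniformly to $c|p|^2$ along the subsequence, and (25) forces $c=1/2$. Every sequence $a\to0$ has such a subsequence, so (6) holds. This completes the proof of Theorem 1. ■

## References

[1] S. Geman and C.-R. Hwang, "Diffusions for global optimization," *SIAM J. Control Optim.*, vol. 24, pp. 1031–1043, 1986.

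[2] T.-S. Chiang, C.-R. Hwang, and S.-J. Sheu, "Diffusion for global optimization in $\mathbb R^n$," *SIAM J. Control Optim.*, vol. 25, pp. 737–753, 1987.

[3] S. B. Gelfand and S. K. Mitter, "Recursive stochastic algorithms for global optimization in $\mathbb R^d$," *SIAM J. Control Optim.*, vol. 29, pp. 999–1018, 1991.

[4] O. V. Poliannikov, E. Zhizhina, and H. Krim, "Global optimization by adapted diffusion," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010, doi: 10.1109/TSP.2010.2071867.

[5] G. Pflug, "Applications of stochastic approximation methods," in L. Ljung, G. Pflug, and H. Walk, *Stochastic Approximation and Optimization of Random Systems*. Basel: Birkhäuser, 1992.

[6] M. Raginsky, A. Rakhlin, and M. Telgarsky, "Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis," in *Proc. COLT*, 2017.

[7] M. A. Erdogdu, L. Mackey, and O. Shamir, "Global non-convex optimization with discretized diffusions," arXiv:1810.12361, 2018.

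[8] E. Naldi, M. Rando, L. Rosasco, and S. Villa, "Langevin for nonconvex optimization: Exact, inexact and zeroth-order," arXiv:2607.22353, 2026.

[9] P. Bras and G. Pagès, "Convergence of Langevin-simulated annealing algorithms with multiplicative noise," arXiv:2109.11669, 2021.

[10] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," arXiv:2406.09241, 2024.

[11] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Berlin: Springer, 2012.

[12] Y. Kifer, *Random Perturbations of Dynamical Systems*. Boston: Birkhäuser, 1988.

[13] A. A. Puhalskii, "Large deviation limits of invariant measures," arXiv:2006.16456, 2020.

[14] I. Pavlyukevich, "Lévy flights, non-local search and simulated annealing," arXiv:cond-mat/0701653, 2007.

[15] X. Wang, S. Oh, and C.-H. Rhee, "Eliminating sharp minima from SGD with truncated heavy-tailed noise," arXiv:2102.04297, 2021.

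[16] J. Feng and T. G. Kurtz, *Large Deviations for Stochastic Processes*. Providence, RI: Amer. Math. Soc., 2006.

[17] A. Sorrentino, "On the total disconnectedness of the quotient Aubry set," *Ergodic Theory Dynam. Systems*, vol. 28, 2008.

[18] A. Fathi, A. Figalli, and L. Rifford, "On the Hausdorff dimension of the Mather quotient," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[19] M. Ledoux, "Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 28, pp. 267–280, 1992.

[20] P. Eichelsbacher and M. Löwe, "Moderate deviations for i.i.d. random variables," *ESAIM Probab. Stat.*, vol. 7, pp. 209–218, 2003.

[21] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[22] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.

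[23] L. C. Evans, *Partial Differential Equations*, 2nd ed. Providence, RI: Amer. Math. Soc., 2010.
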